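# On the breakdown point of a prior graph in fused regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized fused lasso relies on a graph whose edges are meant to join equal regression coefficients. With a fixed number of features, misleading edges are known to be asymptotically harmless, whereas high-dimensional bounds deteriorate with their number. We determine how many of them can be tolerated. Let the graph be arbitrary, with minimum degree $d$, and suppose that each coefficient is equal to at least a fraction $\theta$ of its neighbors. For every fixed $\theta>1/2$, an estimator computed in nearly linear time attains the worst-case minimax rate of graphs without any misleading edge. Estimating $p_0$ non-null coefficients among $p$ then takes about $(p_0/d)\log p$ observations, and oracle properties hold at separation $\sqrt{\log p/(nd)}$. For $\theta<1/2$, every graph with $d\gg\log p$ is useless in the minimax sense. The generalized fused lasso itself needs of order $p_0$ observations as soon as a fixed fraction of the edges at the support is misleading. We further show that the effective dimension is $p_0/\{(2\theta-1)^2d\}$ up to logarithmic factors. Finally, a plurality of suitable edges can replace the majority statistically, but not computationally, under the noisy 3-XOR hypothesis.

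**Keywords** Fused lasso · Graph misspecification · Breakdown point · Minimax rates · Generalized linear models

## 1 Introduction

A network on the features of a regression model is useful because it lowers the dimension of the problem. If each coefficient is equal to those of its $d$ neighbors, then $p_0$ non-null coefficients amount to at most $p_0/d$ free parameters. The fused lasso (Tibshirani et al. 2005) and its extension to graphs (Höfling et al. 2010) seek this gain by penalizing differences along edges. In practice some edges are *suitable*, joining equal coefficients, and others are *misleading*. The analyst does not know which are which.

Viallon et al. (2016) asked how performance depends on the suitability of the graph, and obtained two answers. For fixed $p$ and $n\to\infty$, they proved that misleading edges do not affect the oracle properties of the adaptive generalized fused lasso. In their simulations, however, the benefit of the graph declined with a suitability parameter $\theta$. They left the high-dimensional case open.

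Later theory charges a price for each misleading edge. The bounds for piecewise constant signals of Hütter and Rigollet (2016), Padilla et al. (2018) and Xu and Fan (2021) grow with the number of such edges. Those of Fan and Guan (2018) and Yu et al. (2022) grow with their total effective resistance. Suppose that the graph is $d$-regular and that one percent of the edges at each non-null coefficient are misleading. Both quantities are then at least of order $p_0$, and the factor $d$ is lost. Methods that exploit only the connectivity of the support (Hegde et al. 2015) also need $n\gtrsim p_0$.

Robust statistics suggests that this loss is unavoidable. Given $d$ Gaussian observations of which a fixed fraction have arbitrary means, the common mean of the others cannot be estimated faster than $1/\sqrt{\log d}$ (Kotekal and Gao 2025). No robust average over a single neighborhood can therefore approach the rate $1/\sqrt d$.

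We show that the whole factor $d$ can nevertheless be recovered, as long as misleading edges are a minority at each vertex. The reason is that a misleading neighbor is itself pinned down by its own suitable neighbors. We assume nothing about the position of the misleading edges, the number of groups, their connectivity, or the gaps between their values. Section 2 describes the framework and the estimator. Section 3 shows that the generalized fused lasso breaks down at any fixed fraction of misleading edges, establishes the guarantees of the new estimator, and gives statistical and computational lower bounds. Proofs are in the Appendix.

## 2 Interval fusion in generalized linear models

### 2.1 Models and assumptions

We observe $(\mathbf x_i,Y_i)$, $i=1,\dots,n$, where the law of $Y_i$ depends on $\mathbf x_i\in\mathbb R^p$ through $\mathbf x_i^T\beta^*$. Throughout, $p\ge2$, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants. The data enter only through the following condition.

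- **A1** From the observations one can compute i.i.d. vectors $u_1,\dots,u_n$ with mean $\kappa\beta^*$, for some possibly unknown $\kappa>0$. For a known $\tau$, the average $\bar u_k$ of $k$ of them satisfies, for all $v\in\mathbb R^p$ and $x>0$,
$$\mathbb P\Big\{|v^T(\bar u_k-\kappa\beta^*)|>\tau\|v\|\big(\sqrt{x/k}+x/k\big)\Big\}\le2e^{-x}.$$

By Bernstein's inequality (Vershynin 2018, Theorem 2.8.1), the tail bound holds when the variables $v^Tu_i$, $\|v\|=1$, are uniformly sub-exponential. This covers three standard situations.

(i) *Linear model.* The design and the response are sub-Gaussian, and $\Sigma=\mathbb E\,\mathbf x_i\mathbf x_i^T$ is known, with eigenvalues bounded below. Take $u_i=\Sigma^{-1}\mathbf x_iY_i$ and $\kappa=1$.

(ii) *Generalized linear model.* Here $\mathbb E(Y_i|\mathbf x_i)=b'(\mathbf x_i^T\beta^*)$, $Y_i$ is sub-Gaussian, and $\mathbf x_i\sim\mathcal N(0,\Sigma)$ with $\Sigma$ as in (i). By Stein's identity the same $u_i$ can be used, with $\kappa=\mathbb E\,b''(\mathbf x_i^T\beta^*)$ (Brillinger 1983). Logistic regression is included.

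(iii) *Normal means.* Here $u_i\sim\mathcal N(\beta^*,\Omega)$ with $\Omega$ known and bounded. This includes the Gaussian linear model with a fixed design of full column rank and known variance, since the $u_i$ can be simulated given the least squares estimate.

### 2.2 Suitability of a graph

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,p\}$. Write $\ell\sim j$ for adjacency and $d_j$ for the degree of $j$. The vectors for which $G$ has suitability $\theta$ form the class
$$\mathcal S(G,\theta)=\big\{\beta:\ |\{\ell\sim j:\beta_\ell=\beta_j\}|\ge\theta d_j\ \text{ for all }j\big\}.$$
For $\theta>1/2$ we call $m=2\theta-1$ the margin. We also consider the larger class $\mathcal P(G,m)$, in which suitable edges only form a plurality:
$$|\{\ell\sim j:\beta_\ell=\beta_j\}|\ge|\{\ell\sim j:\beta_\ell=b\}|+md_j\quad\text{for all }j\text{ and all }b\ne\beta_j .$$
These classes can be unions of exponentially many subspaces, so the graph alone does not identify the groups.

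The generalized fused lasso minimizes a negative log-likelihood plus
$$\mathrm{pen}(\beta)=\lambda_1\sum_{j\in V}w_j|\beta_j|+\lambda_2\sum_{(j,\ell)\in E}w_{j\ell}|\beta_j-\beta_\ell| .$$

### 2.3 The estimator

Interval fusion maintains an interval $I_j=[a_j-h,a_j+h]$ for each coefficient, and removes one end of every interval in each round. Its inputs are $\theta>1/2$, a degree $1\le d\le p$, $\tau$, and $\delta\in(0,1)$. Set
$$\eta=m/12,\qquad L=\log(2np/\delta),\qquad h_0=72\,\tau\sqrt{L/n},\qquad h_t=(1-\eta)^th_0 .$$
Let $T\ge0$ be the least integer with $(1-\eta)^T\le(m^3d)^{-1/2}$. Let $y^0,\dots,y^T$ be averages of the $u_i$ over disjoint batches of sizes
$$n_0=\lceil n/3\rceil,\qquad n_t=\big\lceil(\eta n/3)(1-\eta)^{T-t}\big\rceil\quad(1\le t\le T).$$

Start from $a=y^0$. In round $t=1,\dots,T$, put $h=h_{t-1}$ and do the following simultaneously for all $j$.

1. Find the currently fused neighbors, $F_j=\{\ell\sim j:|a_\ell-a_j|\le3\eta h\}$.
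2. Compute the score
$$\Psi_j=\sum_{\ell\sim j,\ \ell\notin F_j}\mathrm{sign}(a_\ell-a_j)+\sum_{\ell\in F_j}\frac{y^t_\ell-a_\ell}{h}.\tag{1}$$
3. Replace $a_j$ by $a_j+\eta h$ if $\Psi_j\ge0$, and by $a_j-\eta h$ otherwise.

Let $I_j^t=[a_j-h_t,a_j+h_t]$ be the interval after round $t$. The estimate $\widehat\beta_j$ is the point of $I_j^T$ closest to zero. Given the $u_i$, the cost is $O\{np+(p+|E|)m^{-1}\log(2d)\}$.

The first sum in (1) is the usual force exerted by the fusion penalty. On a fused edge, the subgradient of the penalty is replaced by the rescaled residual *of the neighbor*. The fusion force thus has to compete only with the noise of an average of residuals, rather than with that of a single residual.

Related devices include geometrically decreasing subgradient steps (Goffin 1977), range contraction in approximate agreement (Dolev et al. 1986), and the iterated choice of neighbors in adaptive weights smoothing (Polzehl and Spokoiny 2000).

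## 3 Theoretical results

We first show that the generalized fused lasso cannot deliver the factor $d$.

**Proposition 1** *Let $G$ be $d$-regular and $\beta^*=b\mathbf 1_S$, with $b>0$ and $|S|=p_0$. Suppose that at least $\varepsilon dp_0$ edges leave $S$, and that the design has i.i.d. $\mathcal N(0,1)$ entries. Let $\widetilde\beta$ be a generalized fused lasso estimate with $(\lambda_1,\lambda_2)\ne(0,0)$ and weights in $[1,K]$, all of which may depend on the data. Then*
$$\mathbb E\min_{t\ge0}\big|\{j:\widetilde\beta_j>t\}\,\triangle\,S\big|\ \ge\ \tfrac12\big(\varepsilon p_0/K-\sqrt{np_0}\big).$$

For fixed $\varepsilon$ and $K$, both estimation and support recovery therefore fail when $n=o(p_0)$, even without noise. The adaptive weights of Viallon et al. (2016) offer no remedy in this regime, since they require a consistent maximum likelihood estimate.

Our main result applies to every graph and every $\beta^*$. It allows suitable neighbors to be only approximately equal, and allows an unknown set $O$ of exceptional vertices.

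**Theorem 1** *Assume* **A1**, *$\theta>1/2$ and $n\ge36L/m$. With probability at least $1-\delta$, the following statements hold.*

1. *For every $j$, $|\widehat\beta_j-\kappa\beta_j^*|\le2h_0$.*
2. *Let $O\subset V$ and $\rho,\nu\ge0$ be such that each $j\notin O$ has degree at least $d$, at least $\theta d_j$ neighbors with $|\beta^*_\ell-\beta^*_j|\le\rho$, and at most $\nu d_j$ neighbors in $O$. Then*
$$\max_{j\notin O}|\widehat\beta_j-\kappa\beta^*_j|\le\max\Big\{\frac{2h_0}{\sqrt{m^3d}},\ \frac{24\kappa\rho}{m},\ \frac{36\nu h_0}{m}\Big\}.$$
3. *If $G$ has minimum degree at least $d$, and $\beta^*\in\mathcal S(G,\theta)$ has $p_0$ non-null coefficients, then $\kappa\beta_j^*\in I_j^T$ for all $j$, and*
$$\|\widehat\beta-\kappa\beta^*\|_\infty^2\le\frac{C\tau^2L}{m^3nd},\qquad\|\widehat\beta-\kappa\beta^*\|^2\le\frac{C\tau^2}{m^3}\,\frac{p_0}{d}\,\frac Ln .$$

By part 1, even a completely wrong graph leaves the usual rate $\sqrt{L/n}$ intact. In part 2 the estimator knows none of $O$, $\rho$ and $\nu$, and $\sqrt{d_j}$ exceptional neighbors per vertex change only the constant. By part 3, for fixed $\theta$ and $\tau$, consistency requires only $n\gg(p_0/d)L$. The sample size may thus be far smaller than the number of non-null coefficients.

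We next obtain the oracle properties. Following Viallon et al. (2016), let $\mathcal A$ be the support of $\beta^*$ and $\mathcal B=\{(j,\ell)\in E:\beta_j^*=\beta_\ell^*\ne0\}$. The oracle estimator maximizes the likelihood among vectors that vanish outside $\mathcal A$ and are constant on each connected component of $(\mathcal A,\mathcal B)$. The refitted estimator is defined in the same way from
$$\mathcal A_n=\{j:0\notin I_j^T\},\qquad\mathcal B_n=\{(j,\ell)\in E:\ j,\ell\in\mathcal A_n,\ I_j^T\cap I_\ell^T\ne\emptyset\}.$$
Let $\Delta$ be the smallest non-zero value among the $|\beta_j^*|$ and the $|\beta_j^*-\beta_\ell^*|$, $(j,\ell)\in E$.

**Theorem 2** *Fix $\theta>1/2$, and let $p$, $d$, $G$ and $\beta^*\in\mathcal S(G,\theta)$ vary with $n$, where $G$ has minimum degree at least $d$. Assume* **A1** *with $\tau/\kappa$ bounded, and take $\delta=1/n$. If $\log p=o(n)$ and $\Delta\sqrt{nd/\log(np)}\to\infty$, then:*

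1. *Consistency in selection: $\mathbb P(\mathcal A_n=\mathcal A,\ \mathcal B_n=\mathcal B)\to1$.*
2. *Oracle efficiency: the refitted estimator equals the oracle estimator with probability tending to one. In particular, it is asymptotically normal whenever the oracle estimator is, with the same covariance.*

The separation required is smaller by a factor $\sqrt d$ than the usual one for variable selection. Refitting also removes the scale factor $\kappa$.

We turn to optimality. Consider either the model $u_i\sim\mathcal N(\beta^*,\mathbf I_p)$, or the linear model with standard Gaussian design and noise. For a class $\mathcal C$, let $R(\mathcal C)$ be the minimax value of $\mathbb E\|\widehat\beta-\beta^*\|^2$ over the $\beta^*\in\mathcal C$ with $\|\beta^*\|\le1$ and at most $p_0$ non-null coefficients. In both models **A1** then holds with $\kappa=1$ and $\tau\le C$.

**Theorem 3**

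1. *Let $\theta<1/2$ and $p_0=p$. Every graph with minimum degree at least $2\log(2p)/(1-2\theta)^2$ satisfies*
$$R\{\mathcal S(G,\theta)\}\ge c\min(1,p/n).$$
2. *Let $G$ be a disjoint union of cliques of size $d+1$, where $d+1$ divides $p_0$. Then*
$$R\{\mathcal S(G,1)\}\ge c\min\Big\{1,\frac{p_0\log(ep/p_0)}{dn}\Big\}.$$
3. *For each $0<m\le c$ there is an integer $M\le m^{-2}$ with the following property. If $M$ divides $d$, and $4d$ divides $p_0$ and $p$, then some $d$-regular graph satisfies*
$$R\Big\{\mathcal S\Big(G,\frac{1+m}2\Big)\Big\}\ge c\min\Big\{1,\frac{p_0}{m^2\log^2(1/m)\,dn}\Big\}.$$
4. *For $0<m\le1$, every graph with minimum degree at least $d$ satisfies*
$$R\Big\{\mathcal S\Big(G,\frac{1+m}2\Big)\Big\}\le R\{\mathcal P(G,m)\}\le\frac{Cp_0\log^2p}{m^2dn}.$$

Part 1 and Theorem 1 place the breakdown point at exactly $1/2$, on every graph with $d\gg\log(np)$. Part 2 concerns a graph with no misleading edge. For fixed $\theta>1/2$, Theorem 1 matches it up to a constant when $p_0\le p^{1-c}$ and $n\le p^C$, and up to one logarithm otherwise. Parts 3 and 4 describe the approach to the breakdown point: the worst-case effective dimension is $p_0/\{(2\theta-1)^2d\}$, up to logarithmic factors.

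Part 4 uses exhaustive search, and needs only a plurality of suitable edges. Our last result shows that polynomial-time methods cannot follow it there. It is conditional on the usual sparse noisy parity assumption (Feige 2002; Alekhnovich 2003), in tripartite form.

- **XOR** There are $\varepsilon,\alpha\in(0,1/2)$ such that no randomized polynomial-time test solves the following problem with both error probabilities tending to zero. One is given $p=\lceil N^{1+\alpha}\rceil$ independent uniform triples $(i,j,k)\in\{1,\dots,N\}^3$, each with a label $\pm1$. Under the null, the labels are independent and uniform. Under the alternative, $z,z',z''$ are hidden independent uniform vectors in $\{\pm1\}^N$, and each label is $z_iz'_jz''_k$, flipped independently with probability $\varepsilon$.

**Theorem 4** *Assume* **XOR**. *In the model $u_i\sim\mathcal N(\beta^*,\mathbf I_p)$, let $p=\lceil N^{1+\alpha}\rceil$, $d=N^\alpha$ and $n=\lfloor p/\log^2p\rfloor$. No randomized polynomial-time estimator has risk tending to zero uniformly over graphs $G$ with minimum degree at least $d$ and vectors $\beta^*\in\mathcal P(G,1/13)$ with $\|\beta^*\|\le1$.*

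By Theorem 3, the minimax risk in this setting is $O(\log^4p/d)$, which tends to zero polynomially fast.

## 4 Discussion

The fixed-$p$ conclusion of Viallon et al. (2016), that misleading edges are harmless, has a precise high-dimensional counterpart. They are harmless to the worst-case rate when they form a strict minority at each vertex, and they can remove the whole benefit of the graph when they form a strict majority. The sensitivity to a small fraction of misleading edges in Proposition 1 belongs to the $\ell_1$ fusion penalty, and not to the estimation problem.

Three limitations remain. First, the bound for interval fusion scales as $m^{-3}$, against $m^{-2}$ for exhaustive search. The extra factor comes from using a fresh batch in each round, and we do not know whether it can be removed in polynomial time. Second, for $p>n$ our regression examples of **A1** require a known design covariance, and a Gaussian design for non-linear links. Third, the constants have not been optimized, and we make no claim about performance at small degrees.

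## Appendix

### Proof of Proposition 1

Let $\mathbf X$ be the design matrix, $\Pi$ the projection on its row space, and $\Lambda=\lambda_1+d\lambda_2>0$. The likelihood depends on $\beta$ only through $\mathbf X\beta$, so $\widetilde\beta$ minimizes the penalty over $\widetilde\beta+\ker\mathbf X$. Hence some subgradient $g$ of the penalty at $\widetilde\beta$ lies in the row space. It has the form
$$g_j=\lambda_1w_jr_j+\lambda_2\sum_{\ell\sim j}w_{j\ell}t_{j\ell}.$$
Here $r_j$ and $t_{j\ell}=-t_{\ell j}$ lie in $[-1,1]$, and equal the signs of $\widetilde\beta_j$ and $\widetilde\beta_j-\widetilde\beta_\ell$ when these are non-zero. Since $\|g\|_\infty\le K\Lambda$,
$$g^T\mathbf 1_S=g^T\Pi\mathbf 1_S\le K\Lambda\sqrt p\,\|\Pi\mathbf 1_S\|.$$

Fix $t\ge0$ and let $D=\{j:\widetilde\beta_j>t\}\triangle S$. Edges inside $S$ cancel in $g^T\mathbf 1_S$. We have $r_j=1$ for $j\in S\setminus D$, and $t_{j\ell}=1$ on each edge from $j\in S$ to $\ell\notin S$ with no endpoint in $D$. Therefore
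$$g^T\mathbf 1_S\ge\lambda_1(p_0-2K|D|)+\lambda_2(\varepsilon dp_0-2Kd|D|)\ge\Lambda(\varepsilon p_0-2K|D|).$$
Thus $2|D|\ge\varepsilon p_0/K-\sqrt p\,\|\Pi\mathbf 1_S\|$ for every $t\ge0$. Rotation invariance gives $\mathbb E\|\Pi\mathbf 1_S\|^2\le np_0/p$, and the result follows. ∎

### Proof of Theorem 1

Write $\gamma=\kappa\beta^*$. We have $T\le1+(\log d)/(2\eta)\le1+6L/m$. The batches therefore use at most $2n/3+T+1\le n$ observations.

*Control of the noise.* The sets $F_j$ used in round $t$ depend only on earlier batches. Apply **A1** with $x=L$ to each coordinate of $y^0$ and, conditionally on the past, to each $\mathbf 1_{F_j}^Ty^t$. These are at most $p(T+1)\le np$ bounds, so they all hold with probability at least $1-\delta$. We work on this event, which does not involve $O$, $\rho$ or $\nu$.

The bounds on $y^0$ give $\gamma_j\in I_j^0$ for all $j$. For $1\le t\le T$, put $q=(1-\eta)^{t-T}\ge1$. Since $n_t\ge mn/(36q)$ and $36L\le mn$,
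$$\sqrt{L/n_t}+L/n_t\le12q\sqrt{L/(mn)}.$$
The minimality of $T$ gives $h_{t-1}>qh_0(m^3d)^{-1/2}$. Hence, whenever $d_j\ge d$,
$$\frac1{h_{t-1}}\Big|\sum_{\ell\in F_j}(y_\ell^t-\gamma_\ell)\Big|\le\frac{12\tau\sqrt{d_jL/(mn)}\,\sqrt{m^3d}}{h_0}\le\frac{md_j}6.\tag{2}$$

*Nesting.* One round replaces $[a_j-h,a_j+h]$ by
$$[a_j-(1-2\eta)h,\ a_j+h]\ \text{ if }\Psi_j\ge0,\qquad[a_j-h,\ a_j+(1-2\eta)h]\ \text{ otherwise}.\tag{3}$$
So $I_j^0$ contains $\gamma_j$, $\widehat\beta_j$ and all the successive centers. This proves part 1, and shows that $|\gamma_\ell-a_\ell|\le2h_0$ at all times, for every $\ell$.

*One round.* Let $r=\max(12\kappa\rho,\,18\nu h_0)/m$. We claim that if $h=h_{t-1}\ge r$ and $\gamma_\ell\in I_\ell^{t-1}$ for all $\ell\notin O$, then $\gamma_j\in I_j^t$ for all $j\notin O$.

Fix $j\notin O$, and let $a$ denote the centers at the start of round $t$. If $|\gamma_j-a_j|\le(1-2\eta)h$, both intervals in (3) contain $\gamma_j$. By symmetry, it remains to show that
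$$\gamma_j>a_j+(1-2\eta)h\quad\Longrightarrow\quad\Psi_j>0.$$
Let $\psi_\ell$ be the contribution of the neighbor $\ell$ to (1), with $y_\ell^t$ replaced by $\gamma_\ell$. Call $\ell$ *close* if $|\gamma_\ell-\gamma_j|\le\kappa\rho$, and note that $\kappa\rho\le\eta h$.

- If $\ell\notin O$, then $|\gamma_\ell-a_\ell|\le h$. So $\psi_\ell\ge-1$, whether or not $\ell\in F_j$.
- If $\ell\notin O$ is close, then $\gamma_\ell>a_j+(1-3\eta)h$, and so $a_\ell\ge\gamma_\ell-h>a_j-3\eta h$. If $\ell\notin F_j$, this forces $a_\ell>a_j$ and $\psi_\ell=1$. If $\ell\in F_j$, then $a_\ell\le a_j+3\eta h$ and $\psi_\ell>1-6\eta$.
- If $\ell\in O$, then $\psi_\ell\ge-2h_0/h$. This falls short of either of the two preceding bounds by at most $3h_0/h$.

At least $\theta d_j$ neighbors are close, and at most $\nu d_j$ lie in $O$. Consequently
$$\frac1{d_j}\sum_{\ell\sim j}\psi_\ell\ge\theta(1-6\eta)-(1-\theta)-\frac{3\nu h_0}h\ge m-\frac m2-\frac m6=\frac m3 .$$
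By (2), $\Psi_j\ge md_j/6>0$. This proves the claim.

*Conclusion.* Let $t$ be the first index with $h_t<r$, or $t=T$ if there is none. By induction, $\gamma_j\in I_j^t$ for all $j\notin O$. Since $\widehat\beta_j\in I_j^T\subset I_j^t$, we obtain
$$|\widehat\beta_j-\gamma_j|\le2h_t\le2\max(r,h_T).$$
As $h_T\le h_0(m^3d)^{-1/2}$, part 2 follows.

For part 3, take $O=\emptyset$ and $\rho=\nu=0$, so that $t=T$. If $\beta_j^*=0$, then $0\in I_j^T$ and $\widehat\beta_j=0$. Each of the other $p_0$ coordinates has error at most $2h_T$. ∎

### Proof of Theorem 2

For large $n$ we have $n\ge36L/m$ and $\kappa\Delta>4h_T$. By Theorem 1, with probability at least $1-1/n$, each $I_j^T$ contains $\kappa\beta_j^*$. These intervals have length $2h_T$. Thus $0\in I_j^T$ exactly when $\beta_j^*=0$, and the intervals at the two ends of an edge meet exactly when the two coefficients are equal. On this event $\mathcal A_n=\mathcal A$ and $\mathcal B_n=\mathcal B$, so the refitted and oracle estimators solve the same problem. ∎

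### Proof of Theorem 3

We use two standard facts.

(F1) Let $\mathcal F\subset\{0,\pm1\}^p$ consist of at least two vectors, each with $p_0$ non-null entries, at pairwise squared distances at least $cp_0$. If all their multiples lie in $\mathcal C$, then $R(\mathcal C)\ge c'\min(1,\log|\mathcal F|/n)$. Indeed, the Kullback–Leibler divergence is $n\|\beta-\beta'\|^2/2$ in both models. It suffices to rescale $\mathcal F$ so that its squared norms are a small multiple of $\min(1,\log|\mathcal F|/n)$, and to apply Theorem 2.2 or 2.5 of Tsybakov (2009).

(F2) A subset of $\{\pm1\}^k$ of size at least $2^{k/2}$ contains at least $2^{k/4}$ points at pairwise Hamming distances above $k/25$. This follows by greedy selection, since a ball of radius $k/25$ has at most $2^{k/4}$ points.

*Part 1.* Draw $\beta$ uniformly from $\{\pm1\}^p$. By Hoeffding's inequality, vertex $j$ has fewer than $\theta d_j$ suitable edges with probability at most $\exp\{-d_j(1-2\theta)^2/2\}\le1/(2p)$. So at least $2^{p-1}$ sign vectors lie in $\mathcal S(G,\theta)$. Apply (F2) and (F1).

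*Part 2.* Every vector that is constant on each clique lies in $\mathcal S(G,1)$. The Varshamov–Gilbert bound for sparse sign vectors, with $p_0/(d+1)$ active cliques among $p/(d+1)$, gives a family as in (F1) with $\log|\mathcal F|\ge c(p_0/d)\log(ep/p_0)$.

*Part 3.* We use a first-moment count, in the spirit of work on friendly bisections (Minzer et al. 2024). Set
$$N=\lfloor c_1/\{m\log(1/m)\}^2\rfloor,\qquad K=\lceil16\log(2N)\rceil,\qquad M=KN,$$
where $c_1$ is a small constant. For small $m$ we have $M\le m^{-2}$. Let $H$ be an $M\times N$ matrix of independent uniform signs. Call $(\sigma,\omega)\in\{\pm1\}^N\times\{\pm1\}^M$ *stable* if the matrix $(\omega_iH_{ij}\sigma_j)$ has all row sums at least $mN$ and all column sums at least $mM$.

For fixed $(\sigma,\omega)$, this matrix again has independent uniform signs. A row sum $Z$ satisfies $\mathbb P(Z\ge mN)\ge(1-x)/2$, where $x=C(m\sqrt N+N^{-1/2})$. Condition on all the row constraints. The rows remain independent, and each entry has mean
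$$\mu=\mathbb E(Z\mid Z\ge mN)/N\ge\mathbb E|Z|/N\ge(2N)^{-1/2}\ge2m .$$
By Hoeffding's inequality, a column sum falls below $\mu M/2$ with conditional probability at most $e^{-\mu^2M/8}\le1/(2N)$. The expected number of stable pairs is therefore at least $2^{N-1}(1-x)^{KN}$. For small $c_1$ and $m$ we have $Kx\le1/10$, so this number is at least $2^{N/2}$. Fix $H$ with that many stable pairs. They have distinct $\sigma$, because $\omega=\mathrm{sign}(H\sigma)$.

Now take $d/N$ vertices of each type $(j,s)$ and $d/M$ vertices of each type $(i,s')$, where $j$ indexes columns, $i$ indexes rows, and $s,s'=\pm1$. Join the types $(j,s)$ and $(i,s')$ completely when $ss'=H_{ij}$. This graph is $d$-regular and has $4d$ vertices. Give the value $s\sigma_j$ to type $(j,s)$ and $s'\omega_i$ to type $(i,s')$. The product of the values along an edge is $\omega_iH_{ij}\sigma_j$, so a stable pair yields suitability $(1+m)/2$.

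Let $G$ consist of $p/(4d)$ copies of this graph. Use arbitrary stable pairs on $p_0/(4d)$ fixed copies, and the value zero elsewhere. Apply (F2) to the concatenated vectors $\sigma$, of length $k=Np_0/(4d)$. Each coordinate of $\sigma$ governs $2d/N$ vertices, so we obtain $2^{k/4}$ vectors at squared distances at least $cp_0$. Conclude by (F1).

*Part 4.* The first inequality holds by inclusion. For the second we describe a vector by the votes of a small random sample, as Arora et al. (2012) and Balcan et al. (2013) do for communities.

The *pattern* of a vector consists of its null set and the partition of its support into level sets. Consider the patterns of vectors in $\mathcal P(G,m)$ with at most $p_0$ non-null entries. Let $W$ contain each vertex independently with probability $q=\min\{1,C\log p/(m^2d)\}$, and set $k=4qp_0$.

Fix a pattern. By Bernstein's inequality and a union bound, with probability at least $3/4$ the following holds for every vertex $j$ and every class $S$: the number of neighbors of $j$ in $S\cap W$ differs from its mean by less than $mqd_j/2$. The class of each vertex is then the unique most frequent class among its neighbors in $W$. By Markov's inequality, with probability at least $3/4$, $W$ contains at most $k$ vertices of the support. Call $W$ *good* for the pattern if both events occur.

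A good set meets every class, so each pattern has at most $k$ non-null classes. If $k<1$, the only vector is zero and there is nothing to prove. Otherwise, by averaging, some $W$ is good for at least half of the patterns. These patterns are determined by their restrictions to $W$. Each restriction is specified by listing at most $k$ vertices, each with a representative of its class. Hence there are at most $2(p+1)^{2k}$ patterns.

Each pattern defines a subspace of dimension at most $k$. Let $\bar u$ be the average of all the $u_i$, and let $\check\beta$ be a point closest to $\bar u$ in the union of these subspaces. Then
$$\|\check\beta-\beta^*\|\le2\sup_vv^T(\bar u-\beta^*),$$
where $v$ ranges over the unit vectors in the span of $\beta^*$ and one of the subspaces. Take $1/2$-nets of these spheres. Their total cardinality is at most $e^Q$, with $Q=Ck\log p$. Integrating the tail bound in **A1** gives
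$$\mathbb E\|\check\beta-\beta^*\|^2\le C(Q/n+Q^2/n^2).$$
If $Q>n$, use the zero estimator instead. In both cases the risk is at most $CQ/n$, as claimed. ∎

### Proof of Theorem 4

We turn a uniformly consistent estimator into a test for **XOR**. Take the $p$ triples as vertices, and join two of them when they agree in at least one position.

*The signal.* Under the alternative, give the triple $e=(i,j,k)$ the type $(z_i,z'_j,z''_k)$, and set
$$\chi_e=z_iz'_jz''_k,\qquad\beta^*_e=\frac{\chi_e+p^{-1}(z_i+2z'_j+4z''_k)}{2\sqrt p}.$$
For large $p$, the eight types have distinct values, $\|\beta^*\|\le1$, and $\|\beta^*-\chi/(2\sqrt p)\|\le4/p$.

By Chernoff's bound, the following holds with probability tending to one. Each variable occurs in $(1+o(1))N^\alpha/4$ triples for each of the four sign pairs of the other two variables, and each pair of variables occurs in $O(\log N)$ triples. Every vertex then has degree $(3+o(1))N^\alpha$, and $(3/4+o(1))N^\alpha$ neighbors of its own type. Any other type agrees with its own in at most two positions, and so accounts for at most $(1/2+o(1))N^\alpha$ neighbors. The margin is $1/12-o(1)$, whence $\beta^*\in\mathcal P(G,1/13)$.

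Under the null, the labels can be regarded as noisy copies of independent uniform signs $\chi_e$.

*Gaussian observations.* We use a simple form of the rejection kernels of Brennan et al. (2018). Let $s=\sqrt{n/(2p)}$, which is of order $1/\log p$. For a triple with label $b$, draw $r$ as the absolute value of an $\mathcal N(s,1)$ variable. Output $y_e=r$ with probability
$$\frac12\Big\{1+\frac{b\tanh(sr)}{1-2\varepsilon}\Big\},$$
truncated to $[0,1]$, and $y_e=-r$ otherwise. Truncation requires $r$ to exceed a constant multiple of $\log p$, so with probability $1-o(1)$ it never occurs. Since $\mathbb E(b|\chi_e)=(1-2\varepsilon)\chi_e$, the law of $y$ given $\chi$ and $G$ is within $o(1)$ of $\mathcal N(s\chi,\mathbf I_p)$ in total variation. We may therefore treat it as equal to this law.

With an independent standard Gaussian vector $g$, set $y^\pm=(y\pm g)/\sqrt2$. Given $\chi$, these two vectors are independent, with mean $\sqrt n\,\chi/(2\sqrt p)$ and identity covariance. Simulate $u_1,\dots,u_n$ conditionally on their average being $y^+/\sqrt n$; this conditional law does not depend on the mean. Run the estimator, and let $v$ be its output scaled to unit norm (zero if the output is zero). Reject the null when $v^Ty^->\sqrt n/4$.

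*Errors of the test.* Under both hypotheses,
$$v^Ty^-=\frac{\sqrt n}2\,\frac{v^T\chi}{\sqrt p}+O_{\mathbb P}(1).$$
Under the alternative, $\sqrt n\,\|\beta^*-\chi/(2\sqrt p)\|\to0$. The simulated sample is thus within $o(1)$, in total variation, of a sample with mean $\beta^*$. Consistency gives $v^T\chi/\sqrt p\to1$ in probability.

Under the null, given $y^+$ and $G$, the $\chi_e$ are independent with means $\tanh(sy_e^+/\sqrt2)$. Hence
$$\mathbb E(v^T\chi)^2\le1+s^2\,\mathbb E\|y^+\|^2/2=o(p).$$
Both error probabilities tend to zero, which contradicts **XOR**. ∎
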